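# Robust Low-Rank Approximation Without Convexity: An $O(k^2)$-Approximation for Matrix Rigidity and for the $\ell_p^p$ Error, $p\le 1$

Claude

*Autonomous unpublished manuscript*

## Abstract

A robust way to compress an $n\times d$ matrix $A$ is to find a matrix $B$ of rank at most $k$ that minimizes $\sum_{i,j}|A_{ij}-B_{ij}|^p$ for a small $p$. For $p=0$ this counts the modified entries, and the optimum is the *rigidity* of $A$. For $p<1$, the known algorithms either return a matrix of larger rank or take time at least exponential in $k$.

We give a randomized polynomial-time algorithm that returns a matrix of rank at most $k$ whose error is $O(k^2)$ times the optimum. It applies to every $p\in(0,1]$ over the reals, for inputs of bounded bit length. It also applies to $p=0$ over every field, where it uses $O(ndk\log^3(nd))$ operations. If rank $r\ge k$ is allowed, the factor becomes $O(k^2/\min\{k,\,r-k+1\})$.

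For $p=0$ over finite fields and polynomially bounded $r$, this whole trade-off is optimal up to a factor $k^{\varepsilon}$, assuming that Learning Parity with Noise is hard at inverse-polynomial noise rates.

The algorithm rests on an approximate Eckart–Young theorem for $p\le1$, in which the singular values are replaced by ratios of sums of minors.

## 1 Background

We begin with the compression problem and the error measures that are used for it.

**Compressing a layer.** An embedding layer or a fully connected layer of a network is an $n\times d$ matrix $A$. A matrix of rank $k$ can be stored as two layers with $(n+d)k$ weights in total. The memory budget therefore fixes $k$, and the task is to find a rank-$k$ matrix close to $A$.

**The $\ell_p$ error.** We measure closeness by
$$\operatorname{cost}(X)=\sum_{i,j}|X_{ij}|^p,\qquad \mathrm{OPT}_k=\inf_{\operatorname{rank}B\le k}\operatorname{cost}(A-B).$$
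For $p=2$ the SVD gives the optimum, but a few large entries can dominate it. Decreasing $p$ reduces their influence. All our approximation factors refer to $\operatorname{cost}$. For the quasi-norm $\operatorname{cost}^{1/p}$ they should be raised to the power $1/p$.

**The case $p=0$.** Here $\mathrm{OPT}_k$ is the smallest number of entries whose modification brings the rank down to $k$. This is Valiant's matrix rigidity [24], which makes sense over every field. Over the reals it is the combinatorial problem behind robust PCA [10].

## 2 Motivation

Tukan, Maalouf, Weksler and Feldman [23] proposed compressing networks by $\ell_p$ low-rank approximation. For $p\ge1$ they replace the SVD by the Löwner ellipsoid of $\{x:\|Ax\|_p\le1\}$. Its axes play the role of singular values and bound the error, with factors that depend on $d$. They leave the range $p\in(0,1)$ as future work.

In that range the level set need not be convex, and for $p=0$ over a finite field there is no ellipsoid at all. Even fitting one row to a known subspace is no longer a convex problem. This leads to two questions.

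**Is there a substitute for the singular values that determines $\mathrm{OPT}_k$ for $p<1$, up to a factor that depends only on $k$?**

**Can a matching rank-$k$ matrix be found in time polynomial in $n$, $d$ and $k$, and how small can the factor be?**

## 3 Our Contribution

Let $Z_j$ be the sum of $|\det M|^p$ over all $j\times j$ submatrices $M$ of $A$, and let $\sigma_j=Z_j/Z_{j-1}$. Items 1 and 2 hold for $p\in(0,1]$ over $\mathbb R$ and for $p=0$ over every field.

1. **An approximate Eckart–Young theorem.** Every matrix satisfies
$$(\ln 2)\,\sigma_{k+1}\le \mathrm{OPT}_k\le (k+1)^2\sigma_{k+1}.$$
In particular, the numbers of nonsingular submatrices of sizes $k$ and $k+1$ determine the rigidity within $O(k^2)$. See Theorem 4.

2. **A polynomial-time algorithm with no extra rank.** A random pivoting process finds, with probability at least $0.9$, a matrix of rank at most $k$ and error at most $24(k+1)^2\,\mathrm{OPT}_k$. With rank $r\ge k$ the factor is at most $256k^2/\min\{k,r-k+1\}$. For $p>0$ the running time also depends polynomially on the bit length of the entries. See Theorem 5.

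3. **A matching conditional lower bound.** For $p=0$ over a finite field, assume the hardness of low-noise Learning Parity with Noise (LPN). Then no polynomial-time algorithm improves this trade-off by a factor $k^\varepsilon$, for any polynomially bounded output rank. See Theorem 7.

**Main challenges.** The upper bound on $\mathrm{OPT}_k$ is an averaging argument. The lower bound must compare the minors of $A$ with an unknown optimal matrix, and no spectral theory is available for this.

We expand each $(k+1)$-minor of $A$ in terms of smaller minors of $A$ and minors of the optimal error. The resulting inequality involves all of $Z_0,\dots,Z_{k+1}$. Log-concavity of this sequence turns it into a bound on the last ratio alone. The same log-concavity, in its multivariate form, makes the pivoting process mix quickly.

## 4 Related work

**The range $p<1$.** For $p=0$ the problem is NP-hard already for $k=1$ [16]. The closest earlier work is by Bringmann, Kolev and Woodruff [9]. For $p=0$ they obtain the factor $O(k^2)$ at rank $k$ in time $n^{O(k)}$, and a bicriteria guarantee in polynomial time.

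| Reference | $p$ | Output rank | Factor | Time |
|---|---|---|---|---|
| [9] | $0$ | $k$ | $O(k^2)$ | $n^{O(k)}$ |
| [9] | $0$ | $O(k\log(n/k))$ | $O(k^2\log(n/k))$ | polynomial |
| [12] | $0$ | $k$ | $1+\varepsilon$ | $n^{2^{\mathrm{poly}(k/\varepsilon)}}$ |
| [5] | $(0,2)$ | $k$ | $1+\varepsilon$ | $n^{\mathrm{poly}(k/\varepsilon)}$ |
| Theorem 5 | $[0,1]$ | $k$ | $O(k^2)$ | polynomial |
| Theorem 5 | $[0,1]$ | $2k-1$ | $O(k)$ | polynomial |

The table is for $n\times n$ inputs with bounded entries. For general losses, [22] selects $O(k\log n)$ columns, given a regression routine. For $p<1$ we know of no earlier polynomial-time algorithm with output rank $k$ and a factor that depends only on $k$.

**The range $p\ge1$.** Polynomial-time approximations are given in [21, 11, 19]. In particular, [19] obtains a $\mathrm{poly}(k)$ factor at rank $k$ for $p=1$. An approximation scheme for even $p$ and fixed $k$ appears in [4].

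**Sampling by determinants.** For $p=2$, volume sampling is due to [15], and its trade-off with extra rank to [17]. The two-sided version was analyzed by Zamarashkin and Osinsky [25] and made algorithmic in [13]. Our Lemma 10 is their averaging argument. Weights $|\det|^p$ were used for $p\ge1$ in [14], but on the unknown optimal factor and only in the analysis. Random pivots also underlie the Berman–Karpinski algorithm for inconsistent linear equations [6].

**Log-concavity.** The log-concavity of matroids and of small powers of determinants, and the resulting samplers, come from [2, 3, 8]. See also [20] for counts of nonsingular minors. Lemma 9 is therefore known, and we include its short verification. Our contribution on the algorithmic side is the comparison with $\mathrm{OPT}_k$ and the algorithm that it yields.

**Hardness.** Alekhnovich [1] connected noisy linear equations with the approximation of rigidity. The first case in the proof of Theorem 7 follows his idea, while the quadratic bound uses a product of two instances. The property of random codes in Lemma 11 is modeled on one used for robustly testable codes [18].

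## 5 Preliminaries

**Notations.** Throughout, $A\in\mathbb F^{n\times d}$ with $n,d\ge2$, in one of two settings:

- $\mathbb F=\mathbb R$ and $0<p\le1$;
- $\mathbb F$ is any field and $p=0$, where $|x|^0=1$ for $x\neq0$ and $|0|^0=0$.

In both settings,
$$|xy|^p=|x|^p|y|^p,\qquad |x+y|^p\le|x|^p+|y|^p. \tag{1}$$
We write $A_{I,J}$ for the submatrix with rows $I$ and columns $J$, and $*$ for all rows or all columns. The empty determinant is $1$. An *operation* is an arithmetic operation, a comparison, an evaluation of $|x|^p$, or a random draw.

### 5.1 Crosses and $\ell_p$ singular values

**Definition 1.** A *cross* of size $j$ is a pair $(I,J)$ with $|I|=|J|=j$ and $\det A_{I,J}\ne0$. Its *approximation* and its *error* are
$$A^{I,J}=A_{*,J}\,A_{I,J}^{-1}\,A_{I,*},\qquad \operatorname{err}(I,J)=\operatorname{cost}(A-A^{I,J}).$$
The approximation of the empty cross is $0$. Let
$$Z_j=Z_j(A)=\sum_{|I|=|J|=j}|\det A_{I,J}|^p .$$
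The *$\ell_p$ singular values* of $A$ are $\sigma_j=Z_j/Z_{j-1}$ for $1\le j\le\operatorname{rank}A$, and $\sigma_j=0$ for larger $j$.

The matrix $A^{I,J}$ has rank $|I|$ and is given in factored form. The numbers $\sigma_j$ are on the scale of $p$th powers. For example, $\sigma_1=\operatorname{cost}(A)$.

### 5.2 Lorentzian polynomials

We use two published results.

**Theorem 2** (Brändén and Huh [8, Section 2]). *The class of Lorentzian polynomials has the following properties.*

1. *Let $h$ be multiaffine and homogeneous of degree $n$, with nonnegative coefficients. Suppose that its support is the set of bases of a matroid, and that the Hessian of every partial derivative of order $n-2$ has at most one positive eigenvalue. Then $h$ is Lorentzian.*
2. *The class is closed under linear substitutions with nonnegative coefficients, and its members are log-concave on the positive orthant.*
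3. *If $\sum_j c_jx^{n-j}y^j$ is Lorentzian, then $c_j^2\ge c_{j-1}c_{j+1}$ for $0<j<n$.*

Let $\mu$ be a distribution on the $n$-element subsets of a finite set. One step of the *down-up walk* deletes a uniformly random element of the current set. It then adds an element, with probability proportional to the $\mu$-measure of the resulting set. The distribution $\mu$ is stationary for this walk.

**Theorem 3** (Anari, Liu, Oveis Gharan, Vinzant and Vuong [3]). *There is an absolute constant $C$ with the following property. Suppose that $\sum_S\mu(S)\prod_{e\in S}z_e$ is log-concave on the positive orthant. Then, from any start in the support of $\mu$, the walk is within total variation distance $\varepsilon$ of $\mu$ after $Cn\log(n/\varepsilon)$ or more steps.*

## 6 Multiplicative Approximation for $p\le 1$

We state the results here and prove them in Appendix B.

**From minors to the optimal error.** The first result answers the first question of Section 2.

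**Theorem 4.** *In both settings of Section 5, $\sigma_1\ge\sigma_2\ge\cdots$, and for all integers $k\ge0$ and $t\ge1$,*
$$\max\Big\{(\ln2)\,\sigma_{k+1},\ \frac t4\,\sigma_{k+t}\Big\}\ \le\ \mathrm{OPT}_k\ \le\ (k+1)^2\sigma_{k+1}.$$

**Overview of Algorithm 1.** For $\lambda>0$, define a distribution on crosses of all sizes by
$$\mu_\lambda(I,J)\ \propto\ |\det A_{I,J}|^p\,\lambda^{-|I|}.$$
The parameter $\lambda$ is a price for each unit of rank. If $\lambda$ is slightly larger than $\sigma_{r+1}$, then with constant probability a sample has size at most $r$ and error $O(r^2\lambda)$.

The algorithm tries a geometric sequence of prices. For each price it samples by repeating the routine Pivot of Appendix A. This routine may add a row and a column to the current cross, remove a row and a column, or exchange one of them.

> **Algorithm 1: LowRank$(A,r,p,L)$**
>
> **Input:** a matrix $A$, a rank $r\ge1$, the exponent $p$, and an integer $L$.
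> **Output:** a cross of size at most $r$.
>
> 1. Run at most $r$ steps of Gaussian elimination. If the residual becomes zero, return the cross formed by the pivots.
> 2. Set $T:=\lceil Cn\log(16n)\rceil$ and $s:=r(L+1)+\lceil\log_2(16T)\rceil$. Record the empty cross.
> 3. For each $\ell=0,\dots,L$, set $\lambda:=2^{1-\ell}\operatorname{cost}(A)$ and repeat 20 times:
>    - Start at the empty cross and apply Pivot$(\lambda)$ $T$ times. Abandon the run if the size exceeds $s$.
>    - Record the final cross if its size is at most $r$.
> 4. Return the recorded cross of smallest error.

**Algorithmic result.** The parameter $L$ bounds the range of prices that must be tried.

**Theorem 5.** *In both settings of Section 5, let $r\ge1$. Let $L\ge\log_2(nd)$ be an integer such that $\operatorname{rank}A\le r$ or $\sigma_1\le2^L\sigma_{r+1}$. Algorithm 1 uses $O(ndrL^2\log n)$ operations and returns a cross $(I,J)$ of size at most $r$. With probability at least $0.9$,*
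$$\operatorname{err}(I,J)\le 24(r+1)^2\,\mathrm{OPT}_r
\quad\text{and}\quad
\operatorname{err}(I,J)\le\frac{64(r+1)^2}{r-k+1}\,\mathrm{OPT}_k\ \ \text{for all }0\le k\le r .$$
*One may take*

- *$L=\lceil2\log_2(nd)\rceil$ if $p=0$;*
- *$L=\lceil 2\log_2(nd)+(r+1)\log_2(rM)\rceil$ if $p>0$ and the entries of $A$ are integers in $[-M,M]$, where $M\ge1$.*

Given $1\le k\le r$, run the algorithm with rank $\min\{r,2k-1\}$. The factor is then at most
$$\frac{256\,k^2}{\min\{k,\ r-k+1\}}. \tag{2}$$

**Remark.** For integer inputs and fixed rational $p$, the bit complexity is polynomial as well. The matrix entries that the algorithm stores are ratios of minors of $A$. Computing powers and probabilities to inverse-polynomial relative accuracy changes the constants by arbitrarily small amounts.

**Hardness result.** Call a random element of $\mathbb F_q$ *$\eta$-noise* if it is zero with probability $1-\eta$, and a uniform nonzero element otherwise.

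**Assumption 6** (low-noise LPN over $\mathbb F_q$). *Fix any $\delta\in(0,1)$ and any polynomially bounded $n=n(\kappa)$. Let $U\in\mathbb F_q^{n\times\kappa}$ and $x\in\mathbb F_q^\kappa$ be uniform, and let $e$ have independent $\kappa^{\delta-1}$-noise entries. No randomized polynomial-time algorithm distinguishes $(U,Ux+e)$ from a uniform pair with non-negligible advantage.*

Over $\mathbb F_2$, noise rates of order $\kappa^{-1/2}$ are used in [1], and the even lower rate $\log^2\kappa/\kappa$ is studied in [7].

**Theorem 7.** *Let $p=0$, and let $\mathbb F_q$ be a fixed finite field for which Assumption 6 holds. Let $\varepsilon>0$, and let $r(k)\ge k$ be polynomially bounded and computable in time $\mathrm{poly}(k)$. No randomized polynomial-time algorithm returns, for all $A$ and all large $k$, with probability at least $2/3$, a matrix $B$ with*
$$\operatorname{rank}B\le r(k),\qquad \operatorname{cost}(A-B)\le\frac{k^{2-\varepsilon}}{\min\{k,\ r(k)-k+1\}}\,\mathrm{OPT}_k .$$

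## 7 Discussion

**Corrupted entries.** Suppose that $A$ is obtained from a rank-$k$ matrix by changing $m$ entries arbitrarily. With $p=0$, Theorem 5 finds a matrix of rank at most $k$ that agrees with the uncorrupted one outside $O(k^2m)$ entries. This needs no incoherence, and no assumption on the positions or sizes of the corruptions.

**Sharpness of Theorem 4.** For $k=0$ we have $\mathrm{OPT}_0=\sigma_1$, so the constant $\ln 2$ cannot be raised above $1$.

The upper bound is attained over $\mathbb R$, for every $p\in[0,1]$, by a Hadamard matrix $H$ of order $m=k+1$. Indeed, $\sigma_m=1/\operatorname{cost}(H^{-1})=m^{p-2}$. If $(H-E)x=0$ with $x\neq0$, then $x=H^{-1}Ex$, and considering the largest coordinate of $x$ gives $\sum|E_{ij}|\ge m$. Hence $\mathrm{OPT}_k\ge m^p=m^2\sigma_m$.

**Limits of the results.** Theorem 7 concerns finite fields. We do not show that (2) is the best polynomial-time factor over $\mathbb R$. The guarantees concern the matrix error, and we make no claim about the accuracy of a compressed network.

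## 8 Conclusion and Future Work

For $p\le1$, ratios of sums of minors determine the optimal rank-$k$ error within $O(k^2)$, and random pivoting attains this factor in polynomial time. For rigidity over finite fields the exponent $2$ is optimal under low-noise LPN, and so is the improvement obtained from extra rank.

Open directions include (1) a deterministic algorithm with a $\mathrm{poly}(k)$ factor, (2) the best exponent over $\mathbb R$ as a function of $p$, and (3) losses that are not multiplicative, such as $\min\{1,|x|\}$.

## Appendix A. The pivoting step

We write $I+i$ and $I-i$ for adding and deleting an element.

> **Algorithm 2: Pivot$(\lambda)$**
>
> **State:** a cross $(I,J)$ and the matrix $N=A_{I,J}^{-1}$.
>
> 1. Choose uniformly among the $n$ indices that consist of the rows outside $I$ and the columns in $J$.
> 2. If a row $i$ was chosen, let $c:=A_{i,J}N$. The candidates are:
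>    - $(I,J)$, with weight $1$;
>    - $(I+i-i',J)$ for $i'\in I$, with weight $|c_{i'}|^p$;
>    - $(I+i,J+j)$ for $j\notin J$, with weight $|A_{ij}-cA_{I,j}|^p/\lambda$.
> 3. If a column $j$ was chosen, the candidates are:
>    - $(I,J)$, with weight $1$;
>    - $(I,J-j+j')$ for $j'\notin J$, with weight $|N_{j,*}A_{I,j'}|^p$;
>    - $(I-i',J-j)$ for $i'\in I$, with weight $\lambda|N_{j,i'}|^p$.
> 4. Move to a candidate with probability proportional to its weight, and update $N$.

Let $W=[\,\mathrm{Id}_n\mid A\,]$. Identify a pair $(I,J)$ with the set $S$ of $n$ columns of $W$ that consists of the identity columns outside $I$ and the columns of $A$ in $J$. Then
$$\det W_S=\pm\det A_{I,J}. \tag{3}$$
Thus crosses correspond exactly to bases among the columns of $W$.

**Claim 8.** *Under this identification, Pivot$(\lambda)$ is one step of the down-up walk for $\mu_\lambda$. It takes $O((|I|+1)d)$ operations.*

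*Proof.* Line 1 deletes a uniform element of $S$, and the candidates are all the ways to add an element back. Each listed weight is the ratio of the $\mu_\lambda$-measure of the candidate to that of $(I,J)$. For exchanges this is Cramer's rule, and for deletions it is the cofactor formula for $N$. For additions it is the Schur complement formula
$$\det A_{I+i,J+j}=\pm\det A_{I,J}\cdot(A-A^{I,J})_{ij}. \tag{4}$$

The weights take $O((|I|+1)d)$ operations to compute, since $|I|\le d$. The inverse is updated in $O((|I|+1)^2)$ operations by the Sherman–Morrison formula or by block inversion. ∎

## Appendix B. Proofs of the main theorems

### B.1 Proof of Theorem 4

**Lemma 9.** *The polynomial $h(z)=\sum_{|S|=n}|\det W_S|^p\prod_{e\in S}z_e$ is Lorentzian. Consequently, $\sigma_1\ge\sigma_2\ge\cdots$, and Theorem 3 applies to every $\mu_\lambda$.*

*Proof.* The support of $h$ is the set of bases of the column matroid of $W$. A derivative of order $n-2$ vanishes unless it is taken with respect to $n-2$ distinct, linearly independent columns.

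Fix such columns, and let $v_e\in\mathbb F^2$ be the image of column $e$ in the quotient by their span. Up to a positive factor, the Hessian of the derivative has entries $|\det(v_e,v_f)|^p$. Indices with $v_e=0$ give zero rows and columns, so we discard them.

If $p=0$, this matrix is $\mathbf 1\mathbf 1^T-\sum_K\mathbf 1_K\mathbf 1_K^T$, where $K$ ranges over the classes of parallel vectors. It has at most one positive eigenvalue.

If $p>0$, choose coordinates in $\mathbb R^2$ in which $v_e=c_e(1,t_e)$ with $c_e\ne0$. The matrix is then congruent to $(|t_e-t_f|^p)_{e,f}$. For a constant $a_p>0$ we have $|t|^p=a_p\int_0^\infty(1-\cos tu)\,u^{-1-p}\,du$. Hence, whenever $\sum_e\xi_e=0$,
$$\sum_{e,f}\xi_e\xi_f|t_e-t_f|^p=-a_p\int_0^\infty\Big|\sum_e\xi_e\exp(\mathrm i\,t_eu)\Big|^2u^{-1-p}\,du\le0 .$$
So again there is at most one positive eigenvalue, and $h$ is Lorentzian by Theorem 2(1).

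Substitute $x$ for the variables of the identity columns and $y$ for the others. By (3), the result is $\sum_jZ_jx^{n-j}y^j$, so $Z_j^2\ge Z_{j-1}Z_{j+1}$. Since $Z_j>0$ exactly when $j\le\operatorname{rank}A$, the sequence $\sigma_j$ is nonincreasing.

Finally, dividing the variables of the columns of $A$ by $\lambda$ gives a positive multiple of the generating polynomial of $\mu_\lambda$. It is log-concave by Theorem 2(2). ∎

**Lemma 10.** *For every $m\ge0$,*
$$\sum_{\text{crosses }(I,J)\text{ of size }m}|\det A_{I,J}|^p\operatorname{err}(I,J)\le(m+1)^2Z_{m+1}.$$

*Proof.* The residual $A-A^{I,J}$ vanishes on the rows $I$ and on the columns $J$. By (1) and (4), the term of $(I,J)$ equals $\sum_{i\notin I,\,j\notin J}|\det A_{I+i,J+j}|^p$. Each submatrix of size $m+1$ arises from at most $(m+1)^2$ choices of $(i,j)$. ∎

**Proving the upper bound.** If $\operatorname{rank}A\le k$, both sides are zero. Otherwise, divide Lemma 10 with $m=k$ by $Z_k$. A weighted average of the errors of the crosses of size $k$ is at most $(k+1)^2\sigma_{k+1}$, and therefore so is $\mathrm{OPT}_k$.

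**Proving the lower bounds.** Let $m=k+t$. We may assume that $m\le\operatorname{rank}A$, since otherwise $\sigma_m=0$. Write $A=B+E$ with $\operatorname{rank}B\le k$.

Fix sets $I$ and $J$ of size $m$, and consider the polynomial
$$f(z)=\det(A_{I,J}-zE_{I,J})=\det\big(B_{I,J}+(1-z)E_{I,J}\big)=\sum_{j=0}^m f_jz^j .$$
Expand the second determinant by multilinearity in the columns. Every term with more than $k$ columns from $B$ vanishes, so $(1-z)^t$ divides $f$. The coefficients of $u^0,\dots,u^{t-1}$ in $f(1+u)$ are therefore zero:
$$\sum_j\binom ji f_j=0\qquad(0\le i<t).$$

Add these identities with signs $(-1)^i$. The integer $\sum_{i<t}(-1)^i\binom ji$ equals $1$ for $j=0$, and equals $(-1)^{t-1}\binom{j-1}{t-1}$ for $j\ge1$. Thus, over any field,
$$\det A_{I,J}=f_0=(-1)^t\sum_{j=t}^m\binom{j-1}{t-1}f_j. \tag{5}$$
Multilinearity and Laplace expansion, applied to the first determinant, give
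$$f_j=\sum_{\substack{I'\subseteq I,\ J'\subseteq J\\ |I'|=|J'|=j}}\pm\det E_{I',J'}\,\det A_{I\setminus I',\,J\setminus J'}. \tag{6}$$

Apply (1) to (5) and (6), treating an integer multiple as a repeated sum, and then sum over all $I$ and $J$. The pairs $(I',J')$ and $(I\setminus I',J\setminus J')$ together determine $(I,J)$. Hence
$$Z_m(A)\le\sum_{j=t}^m\binom{j-1}{t-1}Z_j(E)\,Z_{m-j}(A). \tag{7}$$

We bound the two factors on the right. In the Leibniz expansions of the $j\times j$ minors of $E$, each set of $j$ positions occurs at most once. Therefore
$$Z_j(E)\le\operatorname{cost}(E)^j/j! .$$
By Lemma 9,
$$Z_m(A)/Z_{m-j}(A)=\sigma_m\sigma_{m-1}\cdots\sigma_{m-j+1}\ge\sigma_m^j .$$
Dividing (7) by $Z_m(A)$ and putting $x=\operatorname{cost}(E)/\sigma_m$, we obtain
$$1\le\sum_{j\ge t}\binom{j-1}{t-1}\frac{x^j}{j!}. \tag{8}$$

For $t=1$, this says that $1\le e^x-1$, so $x\ge\ln2$.

For general $t$, use $\binom{j-1}{t-1}\le\binom jt$ and $t!\ge(t/e)^t$. With $u=x/t$, inequality (8) gives
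$$1\le \frac{x^te^x}{t!}\le\big(u\,e^{1+u}\big)^t .$$
Since $\tfrac14e^{5/4}<1$, it follows that $x\ge t/4$. Taking the infimum over $B$ proves both lower bounds. ∎

### B.2 Proof of Theorem 5

If $\operatorname{rank}A\le r$, Line 1 returns a cross of error zero. So assume that $\sigma:=\sigma_{r+1}>0$. Since $2^{-L}\sigma_1\le\sigma\le\sigma_1$, one of the prices in Line 3 satisfies
$$2\sigma\le\lambda<4\sigma .$$
Fix this $\lambda$. Call a cross *good* if its size is at most $r$ and its error is at most $4(r+1)^2\lambda$.

**A sample is good with probability at least $1/4$.** Let $\pi_j\propto Z_j\lambda^{-j}$ be the probability of size $j$ under $\mu_\lambda$. For $j\ge r$, Lemma 9 gives $\pi_{j+1}\le\pi_j/2$. Hence $\sum_{j>r}\pi_j\le\pi_r$, and the size is at most $r$ with probability at least $1/2$.

By Lemma 10,
$$\mathbb E_{\mu_\lambda}\big[\operatorname{err}(I,J)\,\mathbf 1_{|I|\le r}\big]\le\sum_{j=0}^r(j+1)^2\lambda\,\pi_{j+1}\le(r+1)^2\lambda .$$
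By Markov's inequality, the crosses of size at most $r$ that are not good have measure at most $1/4$. So the good crosses have measure at least $1/4$.

**A run is rarely abandoned.** Consider the walk without the size limit, and let $P$ be its transition matrix. Write $\varnothing$ for the empty cross. By stationarity, $\mu_\lambda(S)\ge\mu_\lambda(\varnothing)P^\tau(\varnothing,S)$ for every state $S$ and every time $\tau$.

Thus the probability that the size exceeds $s$ at time $\tau$ is at most
$$\sum_{j>s}Z_j\lambda^{-j}\le\sum_{j>s}\Big(\frac{\sigma_1}{\lambda}\Big)^r2^{-(j-r)}\le2^{Lr+r-s}\le\frac1{16T}.$$
By a union bound over $\tau$, the run is abandoned with probability at most $1/16$.

**The error.** By Claim 8, Lemma 9 and Theorem 3, the unrestricted walk is within total variation distance $1/16$ of $\mu_\lambda$ after $T$ steps. Each run at price $\lambda$ therefore records a good cross with probability at least $\frac14-\frac1{16}-\frac1{16}=\frac18$. All 20 runs fail with probability at most $(7/8)^{20}<0.1$.

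A good cross has error at most $16(r+1)^2\sigma_{r+1}$. Theorem 4 gives
$$\sigma_{r+1}\le \frac{\mathrm{OPT}_r}{\ln2}\qquad\text{and}\qquad\sigma_{r+1}\le\frac{4\,\mathrm{OPT}_k}{r-k+1}.$$
Since $16/\ln 2<24$, both error bounds follow.

**The running time.** There are $O(L)$ runs of $T=O(n\log n)$ steps each. A step takes $O(sd)=O(rLd)$ operations. Line 1, and each evaluation of an error, take $O(ndr)$ operations. The total is $O(ndrL^2\log n)$.

**The choice of $L$.** Since $\operatorname{rank}A>r$, we have $(r+1)^2\le nd$, and every cross of size $r$ has a nonzero residual entry.

For $p=0$, every such cross has error at least $1$. Lemma 10 then gives $\sigma\ge1/(nd)$, while $\sigma_1\le nd$.

For $p>0$ and integer entries, (4) shows that a nonzero residual entry has magnitude at least $1/|\det A_{I,J}|\ge(rM)^{-r}$. As $p\le1$, the error is also at least $(rM)^{-r}$. Lemma 10 gives $\sigma\ge(rM)^{-r}/(nd)$, while $\sigma_1\le ndM$.

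In both cases the stated $L$ is valid. ∎

### B.3 Proof of Theorem 7

Put $\gamma=1/100$. The *weight* of a vector is its number of nonzero entries. Let $H_2$ be the binary entropy function. The number of vectors in $\mathbb F_q^N$ of weight at most $\gamma N$ is at most
$$2^{H_2(\gamma)N}q^{\gamma N}\le q^{N/10}. \tag{9}$$

We first show that lowering the rank of a random low-rank matrix, even by one, requires changing a constant fraction of its entries.

**Lemma 11.** *Let $n=8m$, and let $X,Y\in\mathbb F_q^{n\times m}$ be independent and uniform. With probability $1-o(1)$ as $m\to\infty$, every matrix of rank less than $m$ differs from $XY^T$ in more than $\gamma^2n^2$ entries.*

*Proof.* We claim that, with probability $1-o(1)$, the matrix $X$ has the following property. For every set $K$ of at least $(1-\gamma)n$ rows, and every subspace $V\subseteq\mathbb F_q^K$ of dimension $\rho\le2m$ that is spanned by vectors of weight at most $\gamma n$,
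$$\dim\{z\in\mathbb F_q^m: X_{K,*}\,z\in V\}\le\rho/2. \tag{10}$$

Fix $\rho\ge0$. By (9), there are at most $q^{(\rho+1)n/10}$ pairs $(K,V)$. If (10) fails, then some $\alpha=\lfloor\rho/2\rfloor+1\ge(\rho+1)/2$ linearly independent vectors are mapped into $V$. There are at most $q^{m\alpha}$ such tuples, and the images of a fixed tuple are independent and uniform.

Since $|K|-\rho-m\ge n/2$, the failure probability is at most
$$\sum_{\rho\ge0}q^{(\rho+1)n/10}\,q^{-(\rho+1)n/4}=o(1).$$
This proves the claim, and the same property holds for $Y$.

Now let $B=XY^T-E$, where $E$ has at most $\gamma^2n^2$ nonzero entries. Let $K$ and $K'$ be the sets of rows and of columns of $E$ whose weight is at most $\gamma n$. Each set has at least $(1-\gamma)n$ elements.

Suppose that $\operatorname{rank}B<m$. Then $\rho:=\operatorname{rank}E_{K,K'}\le2m$. Write $E_{K,K'}=PQ^T$, where $P$ and $Q$ each have $\rho$ independent columns. Their column spaces are spanned by the columns and by the rows of $E_{K,K'}$, respectively, and all of these have weight at most $\gamma n$. We have
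$$B_{K,K'}=[\,X_{K,*}\mid P\,]\,[\,Y_{K',*}\mid -Q\,]^T .$$

Both factors have $m+\rho$ columns, and by (10) their kernels have dimension at most $\rho/2$. Sylvester's rank inequality gives
$$\operatorname{rank}B_{K,K'}\ge2(m+\rho/2)-(m+\rho)=m,$$
which is a contradiction. ∎

**The reduction.** Suppose that the algorithm of Theorem 7 exists. We may assume that $\varepsilon<1$. For LPN dimension $\kappa$, set
$$k=2\kappa,\quad r=r(k),\quad t=r-k+1,\quad n=8(r+1),\quad \delta=\varepsilon/4,\quad \eta=\kappa^{\delta-1}.$$
We construct a *planted* and a *null* distribution of $n\times n$ matrices $A$. Our test runs the algorithm on $(A,k)$. It accepts if the output has rank at most $r$ and differs from $A$ in at most $\gamma^2n^2$ entries.

Below, $U,U',G,G'\in\mathbb F_q^{n\times\kappa}$ are uniform. The matrices $S,S'$ are uniform with $\kappa$ rows, and $P,P'$ have $n$ rows of $\eta$-noise entries. All entries are independent.

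**Case $t>k$.** The planted matrix is $A=US+P$, where $S$ and $P$ have $n$ columns. The null matrix is uniform.

In the planted case, $\mathbb E[\mathrm{OPT}_k]\le\eta n^2$, and the approximation factor is $k^{1-\varepsilon}$. Their product is $O(k^{\delta-\varepsilon})n^2=o(n^2)$. By Markov's inequality, the test accepts with probability at least $2/3-o(1)$.

There are at most $q^{2nr}\le q^{n^2/4}$ matrices of rank at most $r$. By (9), the test accepts a null matrix with probability at most $q^{n^2/4+n^2/10-n^2}=o(1)$.

**Case $t\le k$.** Let
$$A=UG'^T+XX'^T+GU'^T,\qquad X,X'\in\mathbb F_q^{n\times t}.$$
In the planted case, $X=US+P$ and $X'=U'S'+P'$. In the null case, $X$ and $X'$ are independent and uniform.

In the planted case, the matrix
$$A-PP'^T=U\,(G'^T+SX'^T)+(G+PS'^T)\,U'^T$$
has rank at most $2\kappa=k$. Each entry of $PP'^T$ is nonzero with probability at most $t\eta^2$, so $\mathbb E[\mathrm{OPT}_k]\le t\eta^2n^2$. The approximation factor is $k^{2-\varepsilon}/t$, and the product is $O(k^{2\delta-\varepsilon})n^2=o(n^2)$. Again the test accepts with probability at least $2/3-o(1)$.

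In the null case,
$$A=[\,U\mid X\mid G\,]\,[\,G'\mid X'\mid U'\,]^T$$
is a product of two independent uniform matrices with $k+t=r+1$ columns. By Lemma 11, the test accepts with probability $o(1)$.

**Breaking LPN.** In both cases, we pass from the planted distribution to the null distribution by replacing at most $2n$ columns of the form $Ux+e$ or $U'x+e$ with uniform columns, one at a time.

Any two consecutive distributions in this sequence can be generated from a single LPN challenge with $n$ rows. The challenge supplies $U$ or $U'$ together with the column being replaced, and we sample everything else. Choosing the position of the replacement uniformly gives a polynomial-time distinguisher with advantage at least $(2/3-o(1))/(2n)$. Since $n$ is polynomial in $\kappa$, this contradicts Assumption 6. ∎
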